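# Learning Totally Positive Distributions in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider density estimation for totally positive (MTP₂, or log-supermodular) distributions on $\{0,1\}^n$. We show that for $1/n\le\varepsilon\le1/3$, the number of samples needed to learn this class to total variation error $\varepsilon$ is $\exp\big((n/\varepsilon)^{1/2\pm o(1)}\big)$. The upper bound assumes nothing beyond total positivity. In particular, it covers ferromagnetic Boltzmann machines with arbitrary weights, arbitrary external fields and any number of hidden units. The estimator is proper and tolerates misspecification, but it is not computationally efficient.

Earlier nonparametric rates under total positivity were limited to two dimensions. Our upper bound rests on a structural property: two samples can be coupled with noise rate about $n^{-1/2}$ so that the inequality defining total positivity is nearly an equality. Our lower bound hides an arbitrary function in the ties of a recursive majority.

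## 1 Introduction

Learning an unrestricted distribution on $n$ binary variables takes on the order of $2^n$ samples. Graphical models avoid this cost by limiting the number or the order of the interactions. A shape constraint instead limits their sign. The standard constraint of this kind is *total positivity*. A distribution $\mu$ on $\{0,1\}^n$ is MTP₂ if

$$\mu(x)\mu(y)\le\mu(x\wedge y)\,\mu(x\vee y)\qquad\text{for all }x,y, \tag{1}$$

where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Ferromagnetic Ising models satisfy (1) for every external field, and (1) survives marginalization. The class therefore contains latent variable models whose observed variables have dense interactions of every order. It has nonempty interior in the probability simplex, so it still has $2^n-1$ free parameters.

There is evidence that (1) makes estimation easier. Lauritzen, Uhler and Zwiernik [16] showed that the maximum likelihood estimator for binary MTP₂ distributions can exist with $n$ observations, whereas the unrestricted model needs $2^n$. Hütter, Mao, Rigollet and Robeva [12] proved the first minimax rates under total positivity, in dimension two. These works leave open the basic high-dimensional question: how many samples does it take to learn an MTP₂ distribution on $n$ variables? To our knowledge, no bound of the form $2^{o(n)}$ has been published.

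**Our Results.** We determine the exponent of the sample complexity in both the dimension and the accuracy. The upper bound comes from the following property.

**Lemma 1** (Informal version of Lemma 3). *Let $\mu$ be MTP₂ with conditional probabilities near $1/2$. Sample $X$ one coordinate at a time in a suitable order. Obtain $Y$ by rerunning the sampler with each random seed refreshed with probability $\rho$. Then the laws of $X\wedge Y$ and $X\vee Y$ are within relative entropy $O(\rho^2n\log n)$ of $\mu$. The expected logarithmic slack in (1) at $(X,Y)$ obeys the same bound.*

Together with a matching construction, this gives our main result.

**Theorem 1** (Informal version of Theorems 2 and 3). *Let $m(n,\varepsilon)$ be the number of samples needed to learn every MTP₂ distribution on $\{0,1\}^n$ to total variation error $\varepsilon$. For large $n$ and $1/n\le\varepsilon\le1/3$,*

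$$\sqrt{n/\varepsilon}\;e^{-O(\sqrt{\log n})}\ \le\ \log m(n,\varepsilon)\ \le\ O\big(\sqrt{n/\varepsilon}\,\log^3n\big).$$

At constant accuracy, total positivity thus lowers the exponent from $n$ to $n^{1/2\pm o(1)}$. At accuracy $1/n$ the exponent is back to $n^{1-o(1)}$.

**Our Techniques.** In a random order, the conditional covariances met by a sequential sampler sum to $O(n\log n)$. Under (1) they are nonnegative, so they cannot cancel, and refreshing one seed changes only $O(\log n)$ output bits on average. An entropy calculation then gives Lemma 1.

It follows that the log-likelihood ratio $g$ of two nearby MTP₂ distributions satisfies $g(X)+g(Y)\approx g(X\wedge Y)+g(X\vee Y)$. By hypercontractivity, the solutions of this relation lie near a space of dimension $\exp(\widetilde O(1/\rho))$. For distributions that are far apart, we apply the relation to prefixes and stop when the likelihoods begin to separate.

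For the lower bound, we use a majority tree with large fan-in. Its root is tied with probability $n^{-o(1)}$, and the pattern of ties below the root carries $n^{1/2-o(1)}$ bits. A weak ferromagnetic potential lets us reweight these patterns freely without violating (1).

**Related Work.** The basic theory of MTP₂ distributions is due to Karlin and Rinott [13]. Maximum likelihood under the further assumption of log-concavity is studied in [21]. Log-concavity alone requires a number of samples exponential in the dimension [15], in contrast with Theorem 1. Fully observed Ising models can be learned from $O(n^2/\varepsilon^2)$ samples [6]. Submodular functions have been studied as targets of supervised learning [1, 9], where the learner sees function values.

Several ingredients have earlier sources. Combining the sign of conditional covariances with a bound over successive conditionings is the technique of Goel [10] for restricted Boltzmann machines with arbitrary fields, which builds on [3, 4]. Chatterjee [5] controls nonnegative covariances through the variance of the magnetization. Bounding the effect of a seed by a covariance appears in [8].

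The noiseless form of our entropy calculation is the coupling proof of the four functions theorem by Gozlan, Roberto, Samson and Tetali [11]; see also [17]. We use hypercontractivity [2] in martingale form [19], and turn it into a spectral bound as in [7]. Lemma 9 is a variant of the pinning lemma [18, 20]. Our lower bound is a recursive version of the device of hiding an arbitrary function in one layer of the cube [14, 9].

## 2 Preliminaries

Let $\mathcal M_n$ be the set of distributions on $\{0,1\}^n$ satisfying (1). Let $m(n,\varepsilon)$ be the least $m$ for which some estimator, given $m$ independent samples from any $\mu\in\mathcal M_n$, is within total variation distance $\varepsilon$ of $\mu$ with probability at least $2/3$.

Logarithms are natural and $|x|=\sum_i|x_i|$. We write $H^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$ and use the standard relations

$$1-d_{TV}=\sum\min(\mu,\nu)\le\sum\sqrt{\mu\nu}=1-H^2/2\le\sqrt{1-d_{TV}^2}. \tag{2}$$

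The affinity $\sum\sqrt{\mu\nu}$ is multiplicative over independent products.

For a binary word $w$, let $\mu(w)$ be the probability that a sample begins with $w$. When $\mu$ has full support, put

$$p^\mu(w)=\frac{\mu(w1)}{\mu(w)},\qquad \ell^\mu(w)=\log\frac{\mu(w1)}{\mu(w0)}.$$

We need one published fact [13]: *products and marginals of nonnegative functions satisfying (1) also satisfy (1).* Hence prefix probabilities of each fixed length satisfy (1), and $p^\mu(w)$ is coordinatewise nondecreasing in $w$.

Throughout, $\theta\le1/10$ is a small absolute constant. It is fixed at the end of the proof of Lemma 7. The implicit constants in Section 3, and in that proof up to that point, do not depend on $\theta$.

**Definition 1.** A distribution with full support is *$\theta$-balanced* if $\mu(x)\le e^\theta\mu(x')$ whenever $x$ and $x'$ differ in one coordinate.

In any coordinate order, a $\theta$-balanced distribution has $|\ell^\mu|\le\theta$ and $p^\mu\in[0.47,0.53]$.

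**Remark (noisy copies).** Balance can be obtained at a logarithmic cost in dimension. Replace each bit of a sample from $\mu\in\mathcal M_n$ by $O(\theta^{-2}\log(n/\zeta))$ independent noisy copies, each correct with odds $e^{\theta/2}$. Call the resulting law $\mu^\sharp$. The noise kernel satisfies (1), so $\mu^\sharp$ is MTP₂, and it is $\theta/2$-balanced. Majority votes recover the original sample with probability at least $1-\zeta$. By this and data processing,

$$d_{TV}(\mu^\sharp,\nu^\sharp)\ge d_{TV}(\mu,\nu)-2\zeta,\qquad H^2(\mu^\sharp,\nu^\sharp)\le H^2(\mu,\nu). \tag{3}$$

We write $N$ for the new dimension. By adding copies we may assume that $N$ exceeds any given constant.

## 3 Coupled Copies

This section constructs the coupling and proves its two properties: it nearly attains equality in (1), and its transition operators have few large singular values. We begin by choosing the coordinate order. For $X\sim\mu\in\mathcal M_N$ with full support, define

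$$\Gamma(\mu)=\sum_{j=1}^N\mathbb E\,\mathrm{Cov}\big(X_j,|X|\ \big|\ X_{<j}\big).$$

Every term is nonnegative, as the monotone coupling in the proof of Lemma 3 shows.

**Lemma 2.** *For $N\ge5$, the average of $\Gamma(\mu)$ over all coordinate orders is at most $N\log N$.*

*Proof.* Let $S$ be the set of the first $k$ coordinates in a random order. Averaging the next term over the choice of the next coordinate gives $\mathbb E\,\mathrm{Var}(|X|\mid X_S)/(N-k)$. For $k=0$ this is at most $N/4$. For $k\ge1$, the variance formula for sampling without replacement gives

$$\mathbb E\,\mathrm{Var}(|X|\mid X_S)\le\mathbb E\Big(|X|-\frac Nk|X_S|\Big)^2\le\frac{N^2(N-k)}{4k(N-1)}\le\frac{N(N-k)}{2k},$$

where the expectation includes $S$. The total is at most $N/4+(N/2)(1+\log N)\le N\log N$. ∎

Call $\mu\in\mathcal M_N$ *good* if it is $\theta$-balanced and $\Gamma(\mu)\le2N\log N$. Fix a good $\mu$ and a *budget* $\delta\in(0,1/100]$, and set

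$$\rho=\sqrt{\frac{\delta}{6N\log N}},\qquad t=\Big\lceil\frac{200\log N}{\rho}\Big\rceil. \tag{4}$$

Take independent uniform seeds $U_j\in[0,1]$. Independently for each $j$, let $U'_j$ be a fresh uniform seed with probability $\rho$, and let $U'_j=U_j$ otherwise. Define

$$X_j=\mathbf 1\{U_j\le p^\mu(X_{<j})\},\quad Y_j=\mathbf 1\{U'_j\le p^\mu(Y_{<j})\},\quad A=X\wedge Y,\quad B=X\vee Y.$$

We call $X,Y,A,B$ the *corners*, and give them signs $s_A=s_B=1$ and $s_X=s_Y=-1$. Martingales and stopping times refer to the filtration $\mathcal H_j$ generated by $(X_{\le j},Y_{\le j})$.

For a corner $Z$, let $r_j^Z=\Pr[Z_j=1\mid\mathcal H_{j-1}]$. Let $u_j\le v_j$ be the two numbers $r^X_j=p^\mu(X_{<j})$ and $r_j^Y=p^\mu(Y_{<j})$ in increasing order. Then

$$r_j^A=u_j-\eta_j,\qquad r_j^B=v_j+\eta_j,\qquad \eta_j=\rho u_j(1-v_j)\le\rho/4.$$

Consequently, given $\mathcal H_{j-1}$:

- **(P1)** Every $r_j^Z$ lies in $[2/5,3/5]$. The four new bits are all $1$ with probability at least $2/5$, and all $0$ with probability at least $2/5$.
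- **(P2)** Each of the two outcomes with $X_j\ne Y_j$ has probability at least $\rho/5$. So any two corners differ at $j$ with probability at least $\rho/5$.

The corners $X$ and $Y$ have law $\mu$. To compare the other two with $\mu$, define

$$\Lambda_j^Z=\mu(Z_{\le j})\Big/\prod_{i\le j}(r_i^Z)^{Z_i}(1-r_i^Z)^{1-Z_i}.$$

Thus $\Lambda^X=\Lambda^Y=1$. For any function $f$ on $\{0,1\}^j$, summing over the next bit shows that

$$\Lambda_i^Z\cdot\mathbb E_{x\sim\mu}[f(x_{\le j})\mid x_{\le i}=Z_{\le i}],\qquad 0\le i\le j,\quad\text{is a martingale.} \tag{5}$$

In particular, $\Lambda^Z$ is a martingale of mean one, and for every set $E$ of words of length $j$,

$$\Pr[Z_{\le j}\in E,\ \Lambda_j^Z\ge1/2]\le2\mu(E). \tag{6}$$

Finally, for $\nu\in\mathcal M_N$ with full support, define

$$\Delta_j^\nu=\sum_Zs_Z\log\nu(Z_{\le j}),\qquad D_j^{\nu,Z}=\mathrm{kl}\big(r_j^Z\,\big\|\,p^\nu(Z_{<j})\big),$$

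where $\mathrm{kl}$ is the binary relative entropy. Total positivity of the prefix marginals says that $\Delta_j^\nu\ge0$.

**Lemma 3.** *For every such $\nu$ and every stopping time $T\le N$,*

$$\mathbb E\Delta_T^\nu+\mathbb E\sum_{j\le T}\big(D_j^{\nu,A}+D_j^{\nu,B}\big)\le\delta+\mathbb E\sum_{j\le T}\big(D_j^{\nu,X}+D_j^{\nu,Y}\big). \tag{7}$$

*For $\nu=\mu$ the right side equals $\delta$. Moreover, for each corner $Z$,*

$$\mathbb E[\Lambda_T^Z-1-\log\Lambda_T^Z]\le\delta,\qquad\Pr\big[\exists j:\Lambda_j^Z\notin[1/2,2]\big]\le6\delta. \tag{8}$$

*Proof.* First consider refreshing only seed $j$. Given the prefix, bit $j$ changes with probability $2p(1-p)$, where $p=p^\mu(X_{<j})$. If it changes, the two outputs remain ordered, because $p^\mu$ is monotone and the later seeds are shared. Their expected Hamming distance is then

$$\mathbb E[\,|X|\mid X_{<j},X_j=1]-\mathbb E[\,|X|\mid X_{<j},X_j=0]=\frac{\mathrm{Cov}(X_j,|X|\mid X_{<j})}{p(1-p)}.$$

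Now pass from $U$ to $U'$ one seed at a time. Every intermediate seed vector is uniform, so the triangle inequality gives $\mathbb E|X-Y|\le2\rho\Gamma(\mu)$. Since $X_j\neq Y_j$ has conditional probability at least $v_j-u_j$,

$$\mathbb E\sum_j(v_j-u_j)\le4\rho N\log N.$$

Let $h_2$ be the binary entropy and put $e_j=-\sum_Zs_Zh_2(r_j^Z)$. On $[2/5,3/5]$ we have $-5\le h_2''\le0$, so

$$0\le e_j=\int_0^{\eta_j}\big(h_2'(u_j-s)-h_2'(v_j+s)\big)\,ds\le5\eta_j(v_j-u_j)+5\eta_j^2.$$

Hence $\mathbb E\sum_je_j\le6\rho^2N\log N=\delta$.

The conditional mean of $\log\nu(Z_{\le j})-\log\nu(Z_{<j})$ is $-h_2(r_j^Z)-D_j^{\nu,Z}$. Therefore

$$\mathbb E[\Delta_j^\nu-\Delta_{j-1}^\nu\mid\mathcal H_{j-1}]=e_j-\sum_Zs_ZD_j^{\nu,Z}. \tag{9}$$

Summing up to $T$ proves (7). For $\nu=\mu$ we have $D^{\mu,X}=D^{\mu,Y}=0$.

Next, $\mathbb E\Lambda_T^Z=1$ and $-\mathbb E\log\Lambda_T^Z=\mathbb E\sum_{j\le T}D_j^{\mu,Z}\le\delta$. This is the first part of (8). For the second part, stop when $\Lambda^Z$ leaves $[1/2,2]$. The function $z-1-\log z$ is nonnegative, and it exceeds $1/6$ outside that interval. ∎

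We now turn to the second property. Fix $j$ and two distinct corners $Z,Z'$. Let $\mathcal E$ be the event that $\Lambda_j^Z$ and $\Lambda_j^{Z'}$ are both at least $1/2$. On functions of words of length $j$, with the inner product of $L^2(\mu)$, define the operator $K$ by

$$\langle f,Kg\rangle=\mathbb E\big[f(Z_{\le j})\,g(Z'_{\le j})\,\mathbf 1_{\mathcal E}\big].$$

Write $\|K\|_{S_a}$ for the Schatten norm, the $\ell_a$ norm of the singular values.

**Lemma 4.** $\|K\|_{S_{2t}}\le12$.

We use the following two-point inequality, which is proved in the appendix.

**Lemma 5.** *Let $\xi,\xi'$ be bits that are both $0$ with probability at least $2/5$, both $1$ with probability at least $2/5$, and different with probability at least $\rho/5$. Let $q=2-\rho/50$. Then $\mathbb Ef(\xi)g(\xi')\le\|f(\xi)\|_q\|g(\xi')\|_q$ for all $f,g\ge0$.*

*Proof of Lemma 4.* Take $f,g\ge0$. Let $M_i$ and $M'_i$ be the martingales (5) for $(f^q,Z)$ and $(g^q,Z')$. Given $\mathcal H_{i-1}$, they are functions of $Z_i$ and of $Z'_i$ respectively. By (P1), (P2) and Lemma 5, $(M_iM'_i)^{1/q}$ is a supermartingale. Thus

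$$\mathbb E\big[(\Lambda_j^Z\Lambda_j^{Z'})^{1/q}f(Z_{\le j})g(Z'_{\le j})\big]\le\|f\|_q\|g\|_q.$$

Since $K$ has a nonnegative kernel and $q\le 2$, this gives $\|Kg\|_2\le4\|g\|_q$ for all $g$.

By (6), $K1\le2$. Jensen's inequality then gives $|Kg|^s\le2^{s-1}K|g|^s$ for $s\ge1$, and so

$$\|Kg\|_{2s}\le4\|g\|_{qs}.$$

The same holds for $K^*$. Each application multiplies the exponent by $2/q\ge1+\rho/100$, and $(1+\rho/100)^t\ge N$. So the alternating product $J=\cdots KK^*K$ with $t$ factors maps $L^2$ to $L^N$ with norm at most $4^t$.

Every word has probability at least $3^{-N}$, so $\|\cdot\|_\infty\le3\|\cdot\|_N$. On a probability space, the Hilbert–Schmidt norm is at most the $L^2\to L^\infty$ norm. Hence $\|K\|_{S_{2t}}^t=\|J\|_{S_2}\le3\cdot4^t$. ∎

**Corollary 1.** *If $Q$ is a positive semidefinite kernel on words of length $j$ with $Q(w,w)\le1$, then*

$$\mathbb E\big[Q(Z_{\le j},Z'_{\le j})\mathbf 1_{\mathcal E}\big]\le12\,\big(\mathbb E_{\mu\otimes\mu}Q^2\big)^{1/(2t)}.$$

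*Proof.* View $Q$ as an integral operator on $L^2(\mu)$. Then $\|Q\|_{S_1}\le1$ and $\|Q\|_{S_2}^2=\mathbb E_{\mu\otimes\mu}Q^2$. The left side is $\mathrm{tr}(KQ)$. By Hölder's inequality it is at most $\|K\|_{S_{2t}}\|Q\|_{S_1}^{1-1/t}\|Q\|_{S_2}^{1/t}$. ∎

## 4 Algorithm

The learner applies the minimum distance estimate of Yatracos [22] to a packing of $\mathcal M_n$. The work lies in bounding the size of that packing.

> **Algorithm 1** LearnMTP
>
> **Input:** samples with empirical distribution $\widehat P$, and accuracy $\varepsilon$.
>
> 1. Fix a maximal set $\mathcal P\subset\mathcal M_n$ with pairwise total variation distances greater than $\varepsilon/6$.
> 2. Let $\mathcal Y$ consist of the sets $\{x:\mu(x)>\nu(x)\}$ for $\mu,\nu\in\mathcal P$.
> 3. Return $\widehat\mu\in\mathcal P$ minimizing $\max_{E\in\mathcal Y}|\widehat\mu(E)-\widehat P(E)|$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $n\ge2$ and $0<\varepsilon\le1/3$. Put*

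$$m_0=\exp\big(C\sqrt{n/\varepsilon}\,\log^3(n/\varepsilon)\big).$$

*Every subset of $\mathcal M_n$ with pairwise total variation distances greater than $\varepsilon$ has at most $e^{m_0}$ members. Given at least $m_0\log(2/\zeta)$ samples from any distribution $P$ on $\{0,1\}^n$, Algorithm 1 satisfies, with probability at least $1-\zeta$,*

$$d_{TV}(\widehat\mu,P)\le3\min_{\mu\in\mathcal M_n}d_{TV}(\mu,P)+\varepsilon.$$

The proof has three parts. We first count distributions that are close in Hellinger distance. We then count distributions that are nearly singular to one another. Taking independent products connects the two counts.

### Close Distributions

**Lemma 6.** *Let $\mu$ be good, and let $\delta,t$ be as in (4). The full-support distributions $\nu\in\mathcal M_N$ with $H^2(\mu,\nu)\le\delta$ can be split into $\exp(\delta^{-O(t)})$ classes of total variation diameter at most $C_0\delta$, where $C_0$ is an absolute constant.*

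*Proof.* Let $G=\log(\nu/\mu)$, and let $g$ be $G$ clipped to $[-1,1]$. Pointwise,

$$g^2+\mathbf 1\{|G|>1\}+|e^G-1-g|=O\big((e^{G/2}-1)^2\big).$$

So each of the three terms has $\mu$-expectation $O(\delta)$.

Put $R=\sum_Zs_Zg(Z)$. By (6) and (8), with probability $1-O(\delta)$ no corner is clipped. In that case $R=\Delta_N^\nu-\Delta_N^\mu\ge-\Delta_N^\mu$. Since $|R|\le4$ and $\mathbb E\Delta_N^\mu\le\delta$, the negative part of $R$ has expectation $O(\delta)$.

The mean of $R$ is also small. Write $\Lambda=\Lambda_N^Z$. We have

$$|1-\Lambda|\le(1-\sqrt\Lambda)^2+2\sqrt\Lambda\,|1-\sqrt\Lambda|,\qquad(1-\sqrt\Lambda)^2\le\Lambda-1-\log\Lambda.$$

By (5), (8) and Cauchy–Schwarz,

$$|\mathbb Eg(Z)-\mathbb E_\mu g|=|\mathbb E(1-\Lambda)g(Z)|\le\delta+2\sqrt{\delta\,\mathbb E_\mu g^2}=O(\delta).$$

The signs sum to zero, so $|\mathbb ER|=O(\delta)$. It follows that $\mathbb E|R|=O(\delta)$.

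Let $K_Z$ be the operator of Lemma 4 for the pair $(X,Z)$ at length $N$, and let $\bar K=K_A+K_B-K_Y$. Conditioning $R$ on $X$, and using (8) to insert the indicators, gives

$$\|g-\bar Kg\|_{L^1(\mu)}=O(\delta).$$

Thus $\nu/\mu$ is within $O(\delta)$ of $1+\bar Kg$ in $L^1(\mu)$.

The operator $\bar K$ does not depend on $\nu$, and $\|\bar K\|_{S_{2t}}\le36$. At most $d=(36/\delta)^{2t}$ of its singular values exceed $\delta$. The image of the unit ball is therefore covered by $(108/\delta)^d$ balls of radius $2\delta$ in $L^2(\mu)$. Classify $\nu$ by a ball containing $\bar Kg$. ∎

### Nearly Singular Distributions

**Lemma 7.** *For a small enough absolute constant $\theta$ and all large $N$, the following holds. Let $\mathcal F\subset\mathcal M_N$ consist of $\theta/2$-balanced distributions with $\sum\min(\mu,\nu)\le1/200$ for all distinct $\mu,\nu\in\mathcal F$. Then*

$$\log|\mathcal F|\le\exp\big(O(\sqrt N\log^{5/2}N)\big).$$

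The proof uses two auxiliary lemmas, both proved in the appendix.

**Lemma 8.** *For large $N$ and every $\theta$-balanced $\nu\in\mathcal M_N$, there is $\widetilde\nu\in\mathcal M_N$ with $|\log(\widetilde\nu/\nu)|\le2/N$ whose probabilities are rational with a common denominator at most $10^N$.*

**Lemma 9.** *Let $(P_\nu)_{\nu\in\mathcal F}$ be a nonempty finite family of distributions on a finite set $\Omega$, and let $\kappa>0$. There is a nonempty $\mathcal G\subseteq\mathcal F$ with $\log|\mathcal G|\ge\log|\mathcal F|-\kappa^{-1}\log|\Omega|$ such that, for every $\psi:\Omega\to[-1,1]$,*

$$\mathbb E_{\nu\in\mathcal G}|P_\nu\psi-P_{\mathcal G}\psi|\le2\sqrt\kappa.$$

*Here $P_{\mathcal G}$ is the uniform mixture over $\mathcal G$, and $P\psi$ is the expectation of $\psi$ under $P$.*

*Proof of Lemma 7.* Use the budget $\delta=\theta^2$ in (4). Set $\beta=1/100$ and $\kappa=N^{-16t}$.

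**Choosing a Subfamily.** Round each member by Lemma 8. For large $N$, the members are now $\theta$-balanced and have pairwise overlaps $\sum\min(\mu,\nu)\le1/100$. By Lemma 2 and Markov's inequality, some coordinate order makes at least half of them good. Fix this order and discard the rest.

Let $P_\nu$ be the law of the *profile* $\big(x,(\nu(x_{\le j}))_{j\le N}\big)$ for $x\sim\nu$. Because of the rounding, there are only $e^{O(N^2)}$ possible profiles. Apply Lemma 9 to these laws to obtain $\mathcal G$. If $|\mathcal G|<100$, then $\log|\mathcal F|=O(N^{16t+2})$, which is the claim once $\theta$ is fixed. So assume $|\mathcal G|\ge100$. We will derive a contradiction.

**A Reference Distribution.** We define a distribution $\lambda$, not necessarily MTP₂, by induction on word length. Say that $\nu\in\mathcal G$ is *alive* at $w$ if $|\log(\nu(w')/\lambda(w'))|\le\theta$ for every prefix $w'$ of $w$, including $w$ itself. Otherwise $\nu$ is *dead* at $w$. Let $\ell^\lambda(w)$ be the average of $\ell^\nu(w)$ over the members alive at $w$, or $0$ if there are none.

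Since $|\ell^\lambda|\le\theta$, appending one bit changes $\log(\nu/\lambda)$ by at most $\theta$. With $\nu$ uniform in $\mathcal G$, define

$$\alpha^\nu(w)=\mathbf 1\{\nu\text{ is alive at }w\},\quad d(w)=1-\mathbb E_\nu\alpha^\nu(w),\quad\phi^\nu(w)=\alpha^\nu(w)\big(\ell^\nu(w)-\ell^\lambda(w)\big).$$

By construction $\mathbb E_\nu\phi^\nu(w)=0$. The dead fraction $d$ is nondecreasing as a word is extended.

Draw $\mu$ uniformly from $\mathcal G$ and generate its four corners. Draw $\nu$ uniformly from $\mathcal G$, independently of all of this. Let $\sigma$ be the first $j$ at which, for some corner $Z$,

$$d(Z_{\le j})>\beta,\quad\text{or }\mu\text{ is dead at }Z_{\le j},\quad\text{or }\Lambda_j^Z\notin[1/2,2].$$

Set $\sigma=N$ if there is no such $j$. Note that $\sigma\ge1$ and that $\sigma$ does not depend on $\nu$. We will give incompatible bounds on

$$V=\mathbb E\sum_{j\le\sigma}V_j,\qquad\text{where }V_j=\sum_Z\mathbb E_\nu\,\phi^\nu(Z_{<j})^2.$$

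**Lower Bound on $V$.** Consider three bad events.

1. *Some $\Lambda^Z$ leaves $[1/2,2]$.* By (8), this has probability at most $12\theta^2\le0.12$.

2. *The first event fails, and some corner lies in $E_\mu$.* Here $E_\mu$ is the set of $x$ having a prefix $w$ at which $\mu$ is dead and $d(w)\le\beta$. Splitting by the first prefix where $\mu$ is dead gives $\mu(E_\mu)\le e^{2\theta}\lambda(E_\mu)$. For fixed $x$, every $\mu$ with $x\in E_\mu$ is dead at the longest prefix of $x$ with $d\le\beta$. These $\mu$ form at most a $\beta$ fraction of $\mathcal G$. By (6), the event has probability at most $8e^{2\theta}\beta\le0.1$.

3. *The distribution $\mu$ is alive at $X$, and $d(X)\le\beta$.* Then $\nu$ is also alive at $X$ with probability at least $1-\beta$. Where both are alive, $\mu\le e^{2\theta}\min(\mu,\nu)$. So the event has probability at most $e^{2\theta}(1/100+1/|\mathcal G|)/(1-\beta)\le0.03$.

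Outside these events, some corner has $d(Z_{\le\sigma})>\beta$. Hence

$$\sum_Z\Pr[\nu\text{ is dead at }Z_{\le\sigma}]\ge\beta/2. \tag{10}$$

Now fix $\mu,\nu,Z$, and change measure by the martingale $\Lambda_j^Z\lambda(Z_{\le j})/\mu(Z_{\le j})$. Under the new measure $\Pr'$, the bit $Z_j$ has conditional mean $p^\lambda(Z_{<j})$. Before $\sigma$ the density lies in $[e^{-\theta}/2,2e^\theta]$, and one step multiplies it by a factor in $[2/3,3/2]$. So on $\mathcal H_\sigma$ it lies in $[1/4,4]$.

Under $\Pr'$, the ratio $\nu(Z_{\le j})/\lambda(Z_{\le j})$ is a martingale starting at $1$. Stop it at $\sigma$ or when $\nu$ dies along $Z$, whichever comes first. Its increments have size at most $e^\theta(e^{|\phi^\nu(Z_{<j})|}-1)\le2|\phi^\nu(Z_{<j})|$. At death it is at least $\theta/2$ away from $1$. Orthogonality of increments gives

$$\frac{\theta^2}4\,{\Pr}'[\nu\text{ is dead at }Z_{\le\sigma}]\le4\,\mathbb E'\sum_{j\le\sigma}\phi^\nu(Z_{<j})^2.$$

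Changing measure back costs a factor of $4$ on each side. Averaging over $\mu,\nu$ and applying (10),

$$V\ge\beta\theta^2/512. \tag{11}$$

**Cancellation Across Corners.** Define

$$W_j^\nu=\sum_Zs_Z\phi^\nu(Z_{<j}),\qquad I_j^\nu=\prod_Z\alpha^\nu(Z_{<j}).$$

We claim that

$$\mathbb E\sum_{j\le\sigma}I_j^\nu\,(W_j^\nu-W_j^\mu)^2=O(\theta^3). \tag{12}$$

Fix $\mu,\nu$. Let $T$ be the minimum of $\sigma$ and the first time that $\nu$ is dead at some corner. Write $G_j^Z=\log(\nu(Z_{\le j})/\mu(Z_{\le j}))$. For $j\le T$ both distributions are alive at every $Z_{<j}$, so $|G_j^Z|\le4\theta$.

For $Z\in\{X,Y\}$ we have $\mathbb Ee^{G_T^Z}=1$. Therefore

$$\mathbb E\sum_{j\le T}D_j^{\nu,Z}=-\mathbb EG_T^Z=\mathbb E\big[e^{G_T^Z}-1-G_T^Z\big]\le16\theta^2.$$

Apply Lemma 3 to $\nu$ and to $\mu$. It shows that $\mathbb E\Delta_T^\nu$, $\mathbb E\Delta_T^\mu$ and all the expected sums of $D^{\nu,Z}_j$ and $D_j^{\mu,Z}$ up to $T$ are $O(\theta^2)$.

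Let $R_j=\Delta_j^\nu-\Delta_j^\mu=\sum_Zs_ZG_j^Z$, so that $|R_j|\le16\theta$ up to $T$. Because both slacks are nonnegative,

$$\mathbb ER_T^2\le16\theta\,\mathbb E[\Delta_T^\nu+\Delta_T^\mu]=O(\theta^3).$$

By (9), the conditional mean of $R_j-R_{j-1}$ is $b_j=\sum_Zs_Z(D_j^{\mu,Z}-D_j^{\nu,Z})$. Thus $\mathbb E\sum_{j\le T}|b_j|=O(\theta^2)$, and

$$\mathbb E\sum_{j\le T}(R_j-R_{j-1})^2=\mathbb ER_T^2-2\,\mathbb E\sum_{j\le T}R_{j-1}b_j=O(\theta^3).$$

For $j\le T$, compare the increment $R_j-R_{j-1}$ when all four new bits are $1$ with its value when all four are $0$. The difference is $W_j^\nu-W_j^\mu$. By (P1), the conditional second moment of the increment is at least $(W_j^\nu-W_j^\mu)^2/5$. Finally, $j\le T$ holds exactly when $j\le\sigma$ and $I_j^\nu=1$. This proves (12).

**Decorrelation Across Corners.** Call $\alpha^\nu$, $\phi^\nu$ and $(\phi^\nu)^2$ the *features*. Each takes values in a subinterval of $[-1,1]$ of length at most $1$, and each vanishes where $\nu$ is dead. For a feature $f$, write $\widetilde f^\nu=f^\nu-\mathbb E_\nu f^\nu$. On words of a fixed length $i<N$, define

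$$Q(w,w')=\sum_{\text{features }f,g}\mathrm{Cov}_\nu\big(f^\nu(w),g^\nu(w')\big)^2.$$

This is the Gram kernel of the vectors $\sum_f\widetilde f(w)\otimes\widetilde f(w)$, where $\widetilde f(w)\in L^2(\mathcal G)$. So $Q$ is positive semidefinite, and $0\le Q\le9/16$.

For any function $\psi$ on these words with $|\psi|\le1$,

$$\langle f^\nu,\psi\rangle_\lambda=\mathbb E_{x\sim\nu}\Big[f^\nu(x_{\le i})\,\psi(x_{\le i})\,\frac{\lambda(x_{\le i})}{\nu(x_{\le i})}\Big].$$

The integrand is bounded by $e^\theta\le2$. It depends on $\nu$ only through the profile, which determines both $\alpha^\nu(x_{\le i})$ and $\ell^\nu(x_{\le i})$. By the choice of $\mathcal G$, we get $\mathbb E_\nu|\langle\widetilde f^\nu,\psi\rangle_\lambda|\le4\sqrt\kappa$. Apply this with $\psi=\widetilde f^{\nu'}$ for an independent $\nu'\in\mathcal G$:

$$\mathbb E_{\lambda\otimes\lambda}Q=\sum_{f,g}\mathbb E_{\nu,\nu'}\big[\langle\widetilde f^\nu,\widetilde f^{\nu'}\rangle_\lambda\langle\widetilde g^\nu,\widetilde g^{\nu'}\rangle_\lambda\big]\le36\sqrt\kappa.$$

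Fix $\mu$ and let $Q^\mu(w,w')=\alpha^\mu(w)Q(w,w')\alpha^\mu(w')$. This kernel is positive semidefinite, and $\mathbb E_{\mu\otimes\mu}(Q^\mu)^2\le36e^{2\theta}N^{-8t}$. When $j\le\sigma$, the distribution $\mu$ is alive at every $Z_{<j}$ and every $\Lambda_{j-1}^Z$ is at least $1/2$. So Corollary 1 gives, for $Z\ne Z'$,

$$\mathbb E\big[\mathbf 1\{j\le\sigma\}\,Q(Z_{<j},Z'_{<j})\big]=O(N^{-4}).$$

Let $\xi_j=\max_{Z\ne Z'}Q(Z_{<j},Z'_{<j})^{1/2}$. It bounds the absolute covariance, over $\nu$, of any two features at distinct corners. By Cauchy–Schwarz,

$$\mathbb E\sum_{j\le\sigma}\xi_j=O(1/N). \tag{13}$$

**Upper Bound on $V$.** Fix $\mu$, the corners and $j\le\sigma$, so that only $\nu$ is random. Abbreviate $W=W_j^\nu$, $I=I_j^\nu$, $\phi_Z=\phi^\nu(Z_{<j})$ and $\alpha_Z=\alpha^\nu(Z_{<j})$. Then

$$\mathbb E_\nu W=0,\qquad\mathbb E_\nu W^2\ge V_j-12\xi_j,\qquad\mathbb E_\nu(1-I)\le4\beta.$$

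Since $\phi_Z$ vanishes unless $\alpha_Z=1$,

$$\mathbb E_\nu(1-I)W^2\le4\sum_Z\sum_{Z'\ne Z}\mathbb E_\nu(1-\alpha_{Z'})\phi_Z^2\le12\beta V_j+48\xi_j.$$

Also, $(\mathbb E_\nu IW)^2=(\mathbb E_\nu(1-I)W)^2\le4\beta\,\mathbb E_\nu(1-I)W^2$. The number $W_j^\mu$ does not depend on $\nu$. Minimizing over its value,

$$\begin{aligned}\mathbb E_\nu I(W-W_j^\mu)^2&\ge\mathbb E_\nu IW^2-\frac{(\mathbb E_\nu IW)^2}{\mathbb E_\nu I}\\&\ge\mathbb E_\nu W^2-2\,\mathbb E_\nu(1-I)W^2\ \ge\ V_j/2-108\xi_j.\end{aligned}$$

Sum over $j\le\sigma$ and use (12) and (13). This gives $V=O(\theta^3+1/N)$, with a constant independent of $\theta$. Fix $\theta$ small enough. For all large $N$ this contradicts (11). ∎

### Size of the Packing

*Proof of Theorem 2.* Let $\mathcal P\subset\mathcal M_n$ have pairwise total variation distances greater than $\varepsilon$. Put $\delta=\min\{1/100,\varepsilon/(2C_0)\}$. Choose a maximal subset $\mathcal C\subseteq\mathcal P$ with pairwise $H^2>\delta$.

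To count $\mathcal C$, replace each member by the product of $\lceil14/\delta\rceil$ independent copies of it. By (2), the pairwise overlaps become at most $e^{-7}<1/1000$. Then take noisy copies with $\zeta=1/1000$. By (3), the resulting family meets the hypotheses of Lemma 7 in dimension $N=O((n/\varepsilon)\log(n/\varepsilon))$. Hence

$$\log|\mathcal C|\le\exp\big(O(\sqrt{n/\varepsilon}\,\log^3(n/\varepsilon))\big).$$

Every member of $\mathcal P$ has $H^2\le\delta$ from some $\mu\in\mathcal C$. Fix $\mu$, and take noisy copies of it and of these members with $\zeta=\varepsilon/4$. Now $N=O(n\log(n/\varepsilon))$. Reorder the coordinates so that $\mu^\sharp$ is good. By (3), the images have $H^2\le\delta$ from $\mu^\sharp$, and their pairwise total variation distances exceed $\varepsilon/2\ge C_0\delta$. So each class in Lemma 6 contains at most one image. Since

$$t\log(1/\delta)=O\big(\sqrt{n/\varepsilon}\,\log^3(n/\varepsilon)\big),$$

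multiplying the two counts proves the packing bound.

Finally, apply this bound at scale $\varepsilon/6$ to the set $\mathcal P$ of Algorithm 1, and enlarge $C$. By Hoeffding's inequality and a union bound, $|\widehat P(E)-P(E)|\le\varepsilon/4$ for all $E\in\mathcal Y$ with probability at least $1-\zeta$. Let $\mu^*\in\mathcal P$ be closest to $P$. By maximality, $d_{TV}(\mu^*,P)\le\min_{\mu\in\mathcal M_n}d_{TV}(\mu,P)+\varepsilon/6$. The choice of $\widehat\mu$ gives

$$d_{TV}(\widehat\mu,\mu^*)\le2\max_{E\in\mathcal Y}|\mu^*(E)-\widehat P(E)|\le2d_{TV}(\mu^*,P)+\varepsilon/2.$$

The triangle inequality completes the proof. ∎

**Remark.** The visible marginal of a ferromagnetic Boltzmann machine lies in $\mathcal M_n$. Theorem 2 therefore applies with no dependence on its depth, number of hidden units, weights or fields.

**Remark.** Encode $z\in\{0,\dots,a\}$ by the bits $\mathbf 1\{z\ge i\}$ for $1\le i\le a$. This encoding preserves minima and maxima. So MTP₂ distributions on $\{0,\dots,a\}^n$ obey the same sample bound with $an$ in place of $n$.

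## 5 Hardness of Learning Totally Positive Distributions

We now show that the exponent in Theorem 2 is optimal up to a factor $n^{o(1)}$. The bound applies to all estimators, proper or not.

**Theorem 3.** *There is an absolute constant $C$ such that for all large $n$ and $1/n\le\varepsilon\le1/3$,*

$$m(n,\varepsilon)\ge\exp\big(\sqrt{n/\varepsilon}\;e^{-C\sqrt{\log n}}\big).$$

Let $b\ge k$ be large even integers and let $h\ge1$. Take a tree whose root has $b$ children, each the root of a complete $k$-ary tree of height $h$. Its $bk^h$ leaves carry the variables, which we write as signs $s_v\in\{-1,1\}$. At an internal node $v$ with children $c$, put

$$S_v=\sum_cs_c,\qquad s_v=\mathrm{sgn}(S_v)\in\{-1,0,1\}.$$

Call $v$ *tied* if $s_v=0$. The *record* $\mathrm{rec}_v$ is the ordered list of the children's records if $v$ is tied, and it is $s_v$ otherwise.

Records have the following property: *if raising some leaves does not change $s_v$, then it does not change $\mathrm{rec}_v$.* This is immediate when $s_v\ne0$. When $s_v=0$, the children's signs can only rise and their sum stays zero. So none of them changes, and induction applies.

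Let $\omega(z)=|z-1|+|z|+|z+1|$. Set $\Phi_v=0$ at leaves, and at internal nodes set

$$\Phi_v=\omega(S_v)+7\sum_c\Phi_c.$$

**Lemma 10.** *For every function $g$ from records to $[0,1]$, the function $\Phi_v+g(\mathrm{rec}_v)$ is supermodular in the leaves below $v$.*

*Proof.* We use induction on height, the case of a leaf being trivial. It suffices to check that the mixed difference in any two leaves is nonnegative.

Suppose both leaves lie below the same child $c$, and fix all leaves outside $c$. Then $\omega(S_v)+g(\mathrm{rec}_v)$ is a function of $\mathrm{rec}_c$. Its oscillation is at most $7$, because $\omega$ is $3$-Lipschitz. So, up to a constant, our function is $7(\Phi_c+g'(\mathrm{rec}_c))$ for some $g'$ with values in $[0,1]$. The induction hypothesis applies.

Suppose the leaves lie below different children. Then $\sum_c\Phi_c$ contributes nothing. Let raising the two leaves increase those children's signs by $a$ and $a'$. If $a=0$ or $a'=0$, the corresponding record is unchanged and the mixed difference is zero.

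Otherwise, let $S$ be the value of $S_v$ with both leaves low. If $0\notin[S,S+a+a']$, then $\mathrm{rec}_v$ is the same at all four points, and convexity of $\omega$ suffices. If $0\in[S,S+a+a']$, write the mixed difference of $\omega$ as a sum of unit second differences. Their centers include every integer from $S+1$ to $S+a+a'-1$. One of these centers lies in $\{-1,0,1\}$, where the second difference is $2$. The mixed difference of $g(\mathrm{rec}_v)$ is at least $-2$, so the total is nonnegative. ∎

Set $\gamma=7^{-(h+1)}/\sqrt b$. By Lemma 10, all the distributions

$$\mu_g\propto\exp\big(\gamma\,(\Phi_{\mathrm{root}}+g(\mathrm{rec}_{\mathrm{root}}))\big)$$

are MTP₂. We next show that under $\mu_0$, the case $g=0$, many records share a noticeable amount of mass.

Call a parent of leaves *rich* if it is tied. Call a higher node with $d$ children *rich* if it is tied and at least $d/(100\sqrt k)$ of its children are rich. Whether a node is rich is determined by its record.

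**Lemma 11.** *Let $k$ exceed a large enough absolute constant. Under $\mu_0$, the root is rich with probability $u\ge1/(50\sqrt b)$. Each rich record of the root has probability at most $e^{-D}$, where*

$$D=\frac{b}{200\sqrt k}\Big(\frac{\sqrt k}{200}\Big)^h.$$

*Proof.* Let $\gamma_v=\gamma7^{\mathrm{depth}(v)}$, and let $\pi_v\propto e^{\gamma_v\Phi_v}$ be a law on the leaves below $v$. Thus $\pi_{\mathrm{root}}=\mu_0$. If $v$ has $d$ children, then $\pi_v$ is the product $\bigotimes_c\pi_c$ reweighted by $e^{\gamma_v\omega(S_v)}$, and $\gamma_v\le1/(7\sqrt d)$.

Under the product, the children's signs are independent, identically distributed and symmetric. Since $0\le\omega(z)\le3|z|+2$, the normalizing factor lies between $1$ and $2e^{2\gamma_v+9\gamma_v^2d/2}\le3$. So the density of $\pi_v$ with respect to the product is at least $1/3$ everywhere, and at most $2$ on ties.

Let $S'$ be the sum of half of the signs. By symmetry, a tie has product probability $\sum_z\Pr[S'=z]^2$. By Chebyshev's inequality, at least half the mass of $S'$ lies on the at most $3\sqrt d$ integers in $[-\sqrt d,\sqrt d]$. So by Cauchy–Schwarz a tie has product probability at least $1/(12\sqrt d)$.

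We show by induction that $\pi_v(v\text{ is rich})\ge1/(50\sqrt d)$. For parents of leaves this is now clear. At a higher node, the number of rich children under the product is binomial with mean at least $d/(50\sqrt k)$. The Chernoff bound gives

$$\pi_v(v\text{ is rich})\ge\frac13\Big(\frac1{12\sqrt d}-e^{-\sqrt d/400}\Big)\ge\frac1{50\sqrt d}.$$

A rich record at a parent of leaves has probability at most $2^{1-k}\le e^{-\sqrt k/200}$. Suppose each rich record of a child has probability at most $e^{-a}$, with $a\ge1$. Then each rich record of $v$ has probability at most $2e^{-ad/(100\sqrt k)}\le e^{-ad/(200\sqrt k)}$. Iterating up to the root gives $D$. ∎

*Proof of Theorem 3.* Choose $g$ uniformly from the $\{0,1\}$-valued functions on rich records of the root, and set it to zero elsewhere. For two independent choices, Lemma 11 and Hoeffding's inequality give

$$\Pr\big[\mu_0(g=1,\,g'=0)<u/8\big]\le\exp(-ue^D/32).$$

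Since $D\ge b/40000$ and $b$ is large, a union bound yields at least $\exp(e^{D/2})$ functions such that every ordered pair has $\mu_0(g=1,g'=0)\ge u/8$.

Order such a pair so that $\mathbb E_{\mu_0}e^{\gamma g}\le\mathbb E_{\mu_0}e^{\gamma g'}$. On the set $\{g=1,g'=0\}$ we then have $\mu_g-\mu_{g'}\ge(1-e^{-\gamma})\mu_0$. Therefore

$$d_{TV}(\mu_g,\mu_{g'})\ge\frac{u\gamma}{16}\ge\frac1{800\cdot7^{h+1}b}. \tag{14}$$

Let $L=\sqrt{\log n}$, and let $k$ be the least even integer that is at least $e^L$. Whenever $bk^h\le n$, we have $h+1\le L$. For large $n$, the separation (14) is then at least $e^{-3L}/b$, and

$$D\ge\sqrt{b\cdot bk^h}\;e^{-O(L)}.$$

We choose the remaining parameters in two cases.

- If $\varepsilon\le e^{-6L}$, let $b$ be the largest even integer at most $e^{-4L}/\varepsilon$. Let $h$ be maximal with $bk^h\le n$. Then $b\ge k$, $h\ge1$, and the separation exceeds $2\varepsilon$.
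- If $\varepsilon>e^{-6L}$, let $b=k$ and $r=\lceil4e^{10L}\rceil$. Let $h$ be maximal with $rbk^h\le n$. The separation is at least $e^{-5L}$. Replace each $\mu_g$ by $\mu_g^{\otimes r}$. By (2), the separation becomes at least $1-e^{-2}>2\varepsilon$.

In both cases $D\ge\sqrt{n/\varepsilon}\,e^{-O(L)}$. Pad with independent fair bits to reach dimension $n$.

A learner with error $\varepsilon$ identifies each member of this family with probability at least $2/3$. With $m$ samples, these success probabilities sum to at most the number of possible inputs, which is $2^{nm}$. Hence $2^{nm}\ge\frac23\exp(e^{D/2})$, and $\log m\ge D/2-O(\log n)$. ∎

## 6 Conclusions and Open Problems

Totally positive distributions on $n$ bits have sample complexity $\exp((n/\varepsilon)^{1/2\pm o(1)})$ throughout the range $1/n\le\varepsilon\le1/3$. The main remaining question is computational. Algorithm 1 searches a doubly exponential packing, and we do not know whether the running time can be made polynomial in the sample size. A related question is whether the maximum likelihood estimator of [16] attains the same exponent. It also remains to remove the factor $e^{O(\sqrt{\log n})}$ between our two exponents. Finally, our hard instances are general MTP₂ distributions, and we do not know whether ferromagnetic Boltzmann machines with unboundedly many hidden units are equally hard.

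## A Omitted Proofs

*Proof of Lemma 5.* Write $P_{ab}=\Pr[\xi=a,\xi'=b]$, and let $c$ be the correlation coefficient of the two bits. Their covariance $P_{11}P_{00}-P_{10}P_{01}$ is positive, and

$$c^2\le\frac{P_{11}^2}{(P_{11}+P_{10})(P_{11}+P_{01})}\le\frac{P_{11}}{P_{11}+P_{10}+P_{01}}\le1-\rho/5.$$

So $0\le c\le1-\rho/10$.

By continuity we may assume $f,g>0$. Let $\mathrm{Ent}(F)=\mathbb EF\log F-\mathbb EF\log\mathbb EF$. The inequality $\log z\le z-1$ gives $\mathrm{Ent}(F)\le\mathrm{Var}(F)/\mathbb EF$. For $1\le a\le2$,

$$\frac{d}{da}\|f\|_a^2=\frac{2\|f\|_a^2\,\mathrm{Ent}(f^a)}{a^2\,\mathbb Ef^a}\le2\Big(\frac{\max f}{\|f\|_a}\Big)^{2a-2}\mathrm{Var}f\le5\,\mathrm{Var}f.$$

The first inequality uses $\mathrm{Var}(f^a)\le a^2(\max f)^{2a-2}\mathrm{Var}f$. The second uses $(\max f)^a\le\frac52\mathbb Ef^a$. Integrating from $q$ to $2$,

$$\|f\|_q^2\ge(\mathbb Ef)^2+(1-\rho/10)\mathrm{Var}f\ge(\mathbb Ef)^2+c\,\mathrm{Var}f.$$

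The same holds for $g$. Functions of a bit are affine, so $\mathbb Efg\le\mathbb Ef\,\mathbb Eg+c\sqrt{\mathrm{Var}f\,\mathrm{Var}g}$. By Cauchy–Schwarz this is at most $\|f\|_q\|g\|_q$. ∎

*Proof of Lemma 8.* Let $\widetilde\nu(x)$ be proportional to

$$\big\lceil9^N\nu(x)\,e^{|x|^2/N^3}\big\rceil.$$

Since $\nu(x)\ge3^{-N}$, the ceiling raises each logarithm by at most $3^{-N}$. For incomparable $x,y$ we have $|x\vee y|^2+|x\wedge y|^2-|x|^2-|y|^2\ge2$. So the exponential factor adds at least $2/N^3$ to the logarithmic slack in (1), which absorbs the rounding. For comparable $x,y$, (1) is an equality.

Before normalization, the logarithm of the ratio to $9^N\nu$ lies in $[0,2/N]$. Hence $|\log(\widetilde\nu/\nu)|\le2/N$. The integer weights sum to at most $9^Ne^{2/N}\le10^N$ for large $N$. ∎

*Proof of Lemma 9.* Let $\mathsf H$ denote Shannon entropy. Choose a nonempty $\mathcal G\subseteq\mathcal F$ minimizing $\mathsf H(P_{\mathcal G})-\kappa\log|\mathcal G|$. Comparing with $\mathcal F$ gives the size bound.

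Given $\psi$, split $\mathcal G$ into $\mathcal G_0$ and $\mathcal G_1$ according to whether $P_\nu\psi>P_{\mathcal G}\psi$. If one part is empty, then $P_\nu\psi$ is constant and we are done. Otherwise let $w_i=|\mathcal G_i|/|\mathcal G|$. By minimality,

$$\sum_iw_i\,\mathrm{KL}(P_{\mathcal G_i}\|P_{\mathcal G})=\mathsf H(P_{\mathcal G})-\sum_iw_i\mathsf H(P_{\mathcal G_i})\le\kappa\sum_iw_i\log\frac1{w_i}\le\kappa\log2.$$

The inequalities of Pinsker and Jensen now give

$$\mathbb E_{\nu\in\mathcal G}|P_\nu\psi-P_{\mathcal G}\psi|=\sum_iw_i\,|P_{\mathcal G_i}\psi-P_{\mathcal G}\psi|\le\sqrt{2\kappa\log2}\le2\sqrt\kappa.\qquad∎$$
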